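# Client Drift Is Statistically Efficient: Federated Averaging as Hierarchical Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Local steps move FedAvg away from the minimizer of the pooled training loss, and this is usually counted as lost accuracy. We show that when client parameters are scattered randomly around a common center, local steps make FedAvg nearly optimal among all estimators. For arbitrary smooth convex losses, FedAvg minimizes the hierarchical Bayesian objective up to a factor that tends to 4, and this constant is sharp. For least squares, its error matrix is at most 8 times that of the posterior mean, in the Loewner order, jointly for the global model and all fine-tuned models. Neither these constants nor the number of rounds depends on the dimension, the sample sizes, the condition numbers, or any similarity between client Hessians. We prove related guarantees for non-Gaussian and logistic regression. For least squares we also determine the convergence–accuracy frontier of all distributed span protocols to within half a round. Methods that see only averaged gradients are, in the worst case, no better than ignoring the data, however many rounds they use.

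## 1 Introduction

In FedAvg (McMahan et al., 2017), each client takes several gradient steps on its own data before a server averages the results. Reptile (Nichol et al., 2018) uses the same mechanism to learn an initialization for fine-tuning. On heterogeneous data the local models separate, and the iteration need not approach a minimizer of the pooled loss. Much work aims to remove this *client drift* (Karimireddy et al., 2020; Pathak and Wainwright, 2020).

Charles and Konečný (2021) showed that on quadratics, such methods optimize a surrogate loss that is better conditioned than the pooled loss but has a different minimizer. They summarized this by a convergence–accuracy frontier, and asked for extensions to general losses and to accuracy after adaptation. Wang (2026) found the exact frontier between bias and conditioning for spectral filters under bounded gradient heterogeneity.

Two obstacles stand in the way of those extensions. First, beyond quadratics the FedAvg update is generally not a gradient (Charles and Rush, 2022), so no exact surrogate exists. Second, these frontiers measure distance to the pooled minimizer. That point is itself an estimator, and on heterogeneous data it can be a very poor one.

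A natural replacement is the posterior of a hierarchical model (Swamy, 1970; Lindley and Smith, 1972). Its link with local training is an established idea. Grant et al. (2018) interpret truncated gradient descent in MAML as inference under an implicit prior, and Louizos et al. (2021) view FedAvg as approximate EM. Proximal and randomized variants of FedAvg were designed to minimize the corresponding regularized objective (Zhou et al., 2019; Hanzely and Richtárik, 2020; T. Dinh et al., 2020). Mishchenko et al. (2023) relate first-order MAML to that objective when the adaptation step is small.

On the statistical side, Konobeev et al. (2021) identify optimal estimators for Gaussian meta-regression. Bai et al. (2021) and Cheng et al. (2023) compare idealized procedures asymptotically, and Su et al. (2023) prove statistical rates for FedAvg in kernel regression. For a single least-squares problem, Ali et al. (2019) show that early-stopped gradient flow is within a constant factor of ridge regression. We know of no earlier result that places the iterates of FedAvg within a universal constant of the Bayes estimator on every design.

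**Contributions.** The hierarchical model has two variances: $\tau^2$ for the differences between clients and $\omega^2$ for their common center. We show that local training time plays the role of the first, and the number of rounds plays the role of the second.

1. For all smooth convex losses, FedAvg is a constant-factor approximation algorithm for the hierarchical objective. The limiting factor is exactly 4 (Section 3).
2. For least squares, FedAvg followed by fine-tuning is within a factor 8 of the Bayes estimator in every direction at once. The factor falls below 2 when both loops are long (Section 4.1).
3. Directional efficiency of the global model persists for non-quadratic regression losses. For logistic regression with bounded logit variance, the prediction risk is optimal up to a logarithm on every design (Section 4.2).
4. For least squares, we determine the best accuracy attainable in $T$ rounds by any span protocol, up to replacing $T$ by $T+\frac12$ (Section 4.3).
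5. No server optimizer can obtain such guarantees from averaged gradients. The fixed point of FedAvg has at most $9/8$ times the optimal variance, whereas those of one-shot averaging and MAML can be arbitrarily inefficient (Section 5).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the Loewner order. Scalar functions act on symmetric matrices through their eigenvalues. For $c=(c_1,\dots,c_M)$, we put $\bar c=\frac1M\sum_i c_i$. All proofs are in the appendix.

## 2 Problem Setup

There are $M$ clients with convex, $L$-smooth losses $f_i:\mathbb R^d\to[0,\infty)$. Put $F(c)=\sum_i f_i(c_i)$. In statistical statements, $f_i$ is the negative log-likelihood of all of client $i$'s data, so it is a sum over examples.

### 2.1 FedAvg

Fix a learning rate $0<\gamma\le 1/L$ and a number $K$ of local steps, and let $x_0=0$. In round $r\ge1$, client $i$ takes $K$ gradient steps on $f_i$ from $x_{r-1}$ and arrives at $c_i^r$. The server then sets
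$$x_r=\frac1M\sum_i c_i^r .$$
Thus $c_i^{T+1}$ is the result of fine-tuning the server model $x_T$ on client $i$.

### 2.2 The Hierarchical Model

Let $\theta\sim N(0,\omega^2I)$. Given $\theta$, let the client parameters $c_i\sim N(\theta,\tau^2I)$ be independent. For $w=(\theta,c)$, define
$$\|w\|_\pi^2=\frac{|\theta|^2}{\omega^2}+\sum_i\frac{|c_i-\theta|^2}{\tau^2},\qquad \Phi(w)=F(c)+\tfrac12\|w\|_\pi^2 .$$
Up to a constant, $\Phi$ is the negative log-posterior. Our round counts depend on the single quantity
$$S=M\omega^2/\tau^2 .$$

In the *least-squares model*, client $i$ observes $y_i=X_ic_i+z_i$ with independent standard Gaussian noise, and $f_i(x)=\frac12|y_i-X_ix|^2$. The designs $X_i$ are arbitrary fixed matrices. The Hessians $G_i=X_i^\top X_i$ may be singular, may fail to commute, and may have very different sizes.

For a target $v$, such as $w$ or $\theta$, the **inefficiency** $\mathcal E(\hat v)$ of an estimator is the least $\varrho$ with
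$$\mathbb E\,(\hat v-v)(\hat v-v)^\top\preceq\varrho\;\mathbb E\operatorname{Cov}(v\mid y).$$
Under every quadratic loss, $\hat v$ is then within a factor $\varrho$ of the best estimator that has all the data in one place. A bound for $w$ implies the same bound for $\theta$ and for each $c_i$.

This also covers adaptation to new tasks. Suppose a new least-squares client is drawn from the model and fine-tuned from $x$ by gradient descent. Its expected test loss is a constant plus $(x-\theta)^\top D(x-\theta)$ for some $D\succeq0$. Hence $\theta$ is an optimal initialization, and $\mathcal E(\hat\theta)$ bounds the ratio of the excess post-adaptation risk to the smallest possible one.

## 3 FedAvg as Hierarchical Inference

For general losses we output a discounted average of the local models. Let
$$p=\frac1{1+S},\qquad \beta=\frac1{1-(1-p)^T},\qquad v_r=\beta p(1-p)^{r-1}.$$
Then $\sum_{r=1}^T v_r=1$ and $\beta\le1+(1+S)/T$. Define
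$$\hat c=\sum_{r=1}^Tv_rc^r,\qquad \hat\theta=(1-p)\sum_{r=1}^Tv_rx_r,\qquad \hat w=(\hat\theta,\hat c).\tag{1}$$
The iteration itself is unchanged and contains no regularizer. The following theorem is deterministic.

**Theorem 1.** *Let $\nu=\gamma K/\tau^2$. For every $w=(\theta,c)$,*
$$2\nu\big(F(\hat c)-F(c)\big)+\|\hat w-w\|_\pi^2\le\beta\|w\|_\pi^2.\tag{2}$$
*In particular, if $\frac12\le\nu\le2$, then*
$$\Phi(\hat w)\le 2(1+\beta)\min\Phi .$$

So $\Phi$ is an approximate surrogate for FedAvg even when no exact surrogate exists. The factor is at most 6 once $T\ge 1+S$, and it tends to 4. No bound on heterogeneity is assumed, and $\gamma KL$ may be arbitrarily large.

**Proposition 1.** *Fix $M,T,\tau,\omega,\nu$ and $\varepsilon>0$. There are smooth convex losses on $\mathbb R^2$, and admissible $\gamma,K$ with $\gamma K=\nu\tau^2$, for which $\Phi(\hat w)>(4-\varepsilon)\min\Phi$.*

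## 4 Statistical Accuracy and Convergence of FedAvg

### 4.1 Least Squares

For linear estimators, an elementary duality turns approximation factors into statistical guarantees.

**Lemma 1.** *In the least-squares model, every estimator $\hat w$ that is linear in $y$ satisfies*
$$\mathcal E(\hat w)=\sup_{y\ne0}\frac{\Phi(\hat w)}{\min\Phi}.$$

Theorem 1 therefore already bounds the inefficiency of (1). For least squares we can also treat the last iterate. For an integer $n\ge1$, let $\delta_n(s)=1-(1+s)(1-s/n)^n$, and define
$$U_n=1+\sup_{0<s\le n}\frac{\delta_n(s)}s,\qquad A_n=1+\sup_{0<s\le n}\frac{\delta_n(s)^2}s .$$
Since $\max(0,1-s)\le(1-s/n)^n\le 1/(1+s)$, we have $0\le\delta_n(s)\le\min(1,s^2)$. Hence $U_n,A_n\le2$. As $n\to\infty$, these constants tend to approximately $1.2985$ and $1.2147$, which also appear in Ali et al. (2019).

**Theorem 2.** *In the least-squares model, let $\gamma K=\tau^2$. For all designs and all $T\ge1$,*
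$$\mathcal E\big((x_T,c^{T+1})\big)\le A_KU_KA_T\max\Big\{\frac ST,\frac TS\Big\}\le8\max\Big\{\frac ST,\frac TS\Big\}.$$

At $T=S$, the first bound tends to approximately $1.92$ as $K,T\to\infty$. Larger curvature requires a smaller $\gamma$, and hence more local steps, but no additional communication.

### 4.2 Non-Quadratic Losses

First let $y_i=X_ic_i+z_i$, where the noise coordinates are independent with density proportional to $e^{-\ell}$. Assume that $\ell\ge0$ is even and $C^2$, with $1\le\ell''\le b$. Take $f_i(x)=\sum_j\ell\big((y_i-X_ix)_j\big)$ and $L=b\max_i\|G_i\|$. FedAvg is now a nonlinear estimator.

**Theorem 3.** *If $\gamma K=\tau^2$ and $T\ge1+S$, then for all designs the estimator (1) satisfies $\mathcal E(\hat\theta)\le18b^3$.*

Here $b$ depends only on the scalar noise law. The losses $f_i$ may still be arbitrarily ill-conditioned.

Next consider logistic regression. Example $j$ belongs to client $i(j)$ and has a fixed feature vector $a_j$. Given $w$, the labels are independent Bernoulli variables with means
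$$p_j(w)=\sigma\big(\langle a_j,c_{i(j)}\rangle\big),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$
The prior covariance of the logits is
$$\Gamma_{jl}=\langle a_j,a_l\rangle\big(\omega^2+\tau^2\mathbf 1\{i(j)=i(l)\}\big).$$
Put $d_{\rm eff}=\operatorname{tr}\Gamma(I+\Gamma)^{-1}$ and $B^2=\max\{1,\max_j\Gamma_{jj}\}$.

**Theorem 4.** *If $\gamma K=\tau^2$ and $T\ge1+S$, then the estimator (1) satisfies*
$$\mathbb E\sum_j\big(p_j(\hat w)-p_j(w)\big)^2\le\big(5+2\log(1+\|\Gamma\|)\big)\,d_{\rm eff}.$$
*On the same design, every estimator of these probabilities has risk at least $d_{\rm eff}/(64B^2)$.*

### 4.3 The Optimal Frontier

We return to least squares and ask what any method can achieve in $T$ rounds. Our model follows that of Arjevani and Shamir (2015).

In each round of a *span protocol*, client $i$ starts with $X_i^\top y_i$ and all vectors broadcast earlier. It may repeatedly form linear combinations and apply arbitrary functions of $G_i$. It then broadcasts any number of the resulting vectors. The final estimate of $\theta$ is a linear combination of broadcast vectors.

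All scalar coefficients may be random and may depend arbitrarily on all the data. The model thus includes local update methods, server momentum, control variates, conjugate gradients and local Newton steps. Let $\mathcal E^*(T)$ be the infimum, over $T$-round span protocols, of the supremum of $\mathcal E(\hat\theta)$ over dimensions and designs.

**Theorem 5.** *Let $M$ be even and $a=\operatorname{arsinh}(S^{-1/2})$. Then*
$$\coth\big((2T+1)a\big)\coth\big((2T+2)a\big)\;\le\;\mathcal E^*(T)\;\le\;\coth^2\big((2T+1)a\big).$$
*Exact proximal clients with a Chebyshev server attain the upper bound, jointly for $\theta$ and the personalized models. FedAvg clients with $\gamma K=\tau^2$ and the same server attain it up to the factor $A_KU_K\le4$.*

Consequently, the least number of rounds needed for inefficiency $1+\varepsilon$ is within one of
$$\frac{\operatorname{arsinh}(\varepsilon^{-1/2})}{2\operatorname{arsinh}\big(\tau/(\omega\sqrt M)\big)}.$$
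For large $S$ and small $\varepsilon$, this is about $\frac{\omega\sqrt M}{4\tau}\log\frac4\varepsilon$. Greater heterogeneity *reduces* the communication needed for efficiency, because it limits how much any client can know about $\theta$.

Hanzely et al. (2020) obtained order-optimal bounds for minimizing a closely related regularized objective. The lower bound here concerns statistical error, so it also applies to protocols that do not try to minimize $\Phi$.

## 5 Comparing Local Update Methods

**Averaged gradients.** The estimator $\hat\theta=0$ has inefficiency at most $1+S$. FedSGD cannot improve on this, whatever its server optimizer or number of rounds.

**Proposition 2.** *Consider the least-squares model with $M$ even and $d=2$. Suppose $\hat\theta$ depends on the responses only through the function $x\mapsto\sum_i\nabla f_i(x)$. Then the supremum of $\mathcal E(\hat\theta)$ over designs is at least $1+S$.*

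**Fixed points.** In the framework of Charles and Konečný (2021), a least-squares client returns $Q(G_i)\nabla f_i(x)$ for a scalar function $Q$ determined by the method. Put
$$h(\lambda)=\lambda Q(\lambda),\qquad h_*(\lambda)=\frac{\tau^2\lambda}{1+\tau^2\lambda}.$$
Suppose that $\sum_iG_i\succ0$, that all nonzero eigenvalues of the $G_i$ lie in $[\mu,L]$ with $\mu>0$, and that $Q$ is continuous and positive there. Let $x_h$ be the zero of the averaged update.

For the rest of this section, treat $\theta$ as a fixed unknown. The benchmark is then the Cramér–Rao matrix $\tau^2(\sum_ih_*(G_i))^{-1}$, which is also the limit of the posterior covariance as $\omega\to\infty$. The next result applies the matrix Kantorovich inequality (Marshall and Olkin, 1990).

**Proposition 3.** *Let $\chi$ be the ratio of the maximum to the minimum of $h/h_*$ on $[\mu,L]$. The supremum of $\mathcal E(x_h)$ over $M$, $d$ and such designs is $(1+\chi)^2/(4\chi)$.*

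With $\chi_0=(1+\tau^2L)/(1+\tau^2\mu)$, we obtain the following comparison.

| Method | $h(\lambda)$, up to scale | $\chi$ | Inefficiency over all $\mu,L$ |
|---|---|---|---|
| FedSGD | $\lambda$ | $\chi_0$ | unbounded |
| One-shot averaging | $1$ | $L/(\mu\chi_0)$ | unbounded |
| MAML, any $K$ and $\gamma<1/L$ | $\lambda(1-\gamma\lambda)^{2K}$ | $\ge\sqrt{\chi_0}/2$ | unbounded |
| FedAvg or Reptile, $\gamma K=\tau^2$ | $1-(1-\gamma\lambda)^K$ | $\le U_K$ | $\le9/8$ |
| Exact proximal step, weight $\tau^{-2}$ | $h_*(\lambda)$ | $1$ | $1$ |

The last row is classical generalized least squares. For large $K$, the FedAvg bound is below $1.02$. In the MAML row, the inner and outer losses use the same data. By Section 2.2, this version of MAML can be arbitrarily worse than Reptile in excess post-adaptation risk.

**Where the trade-off begins.** For increasing $h$, the surrogate loss has worst-case condition number $\kappa=h(L)/h(\mu)$ on full-rank designs. Let $\kappa_*=L/(\mu\chi_0)$. Comparing $h/h_*$ at the two endpoints shows that the worst-case inefficiency is at least
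$$\frac{(\kappa+\kappa_*)^2}{4\kappa\kappa_*}.$$
Equality holds for exact proximal steps of any weight, since $h/h_*$ is then monotone. Along that family, lowering $\kappa$ from $L/\mu$ to $\kappa_*$ improves convergence and accuracy together. They compete only below $\kappa_*$.

## 6 Limitations and Discussion

Theorem 1 makes no probabilistic assumption. The statistical results assume isotropic Gaussian heterogeneity that does not depend on the designs, and the tuning uses $\tau$ and $\omega$. If client parameters correlate with client features, or if the goal is one shared model for the pooled loss, drift can still be harmful.

We analyze full participation, exact local gradients and uniform averaging of models trained on summed losses. Weighting clients by sample size gives a different estimator. Beyond least squares, our guarantees concern the average (1), and Theorem 4 concerns prediction at the observed features. The lower bound in Theorem 5 does not cover coordinatewise optimizers or protocols that transmit whole Hessians.

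Two questions remain open: whether a constant-factor version of Theorem 1 holds for the last iterate, and whether the logarithm in Theorem 4 is necessary.

## Appendix A: Proofs for Section 3

We use a standard inequality (Beck and Teboulle, 2009). If $g$ is convex and $L$-smooth, $\gamma\le1/L$, and $x^+=x-\gamma\nabla g(x)$, then for every $u$,
$$|x^+-u|^2\le|x-u|^2-2\gamma\big(g(x^+)-g(u)\big).\tag{3}$$
Write $\mathbf x_r=(x_r,\dots,x_r)\in\mathbb R^{Md}$. The next lemma shows how averaging converts Euclidean progress into progress in the prior norm.

**Lemma 2.** *Let $c^1,\dots,c^T\in\mathbb R^{Md}$ have means $x_1,\dots,x_T$, let $x_0=0$, and define $\hat w$ by (1). Fix $w=(\theta,c)$. Suppose that real numbers $e_r$ satisfy*
$$|c^r-c|^2\le|\mathbf x_{r-1}-c|^2-\tau^2e_r\qquad(1\le r\le T).$$
*Then $\sum_rv_re_r+\|\hat w-w\|_\pi^2\le\beta\|w\|_\pi^2$.*

*Proof.* Let $V(c)=\sum_i|c_i-\bar c|^2$ and $N(c)=V(c)+pM|\bar c|^2$. Completing the square in $\theta$ gives
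$$\tau^2\|w\|_\pi^2=N(c)+\frac M{1-p}\,|\theta-(1-p)\bar c|^2.\tag{4}$$
With $D_r=M|x_r-\bar c|^2$, the hypothesis reads
$$\tau^2e_r+V(c^r-c)+D_r-D_{r-1}\le V(c).$$
Since $v_r-v_{r+1}=pv_r$, $v_T\ge pv_T$ and $v_1=\beta p$, summation by parts gives
$$\sum_rv_r(D_r-D_{r-1})\ge p\sum_rv_rD_r-\beta pD_0 .$$
Therefore
$$\tau^2\sum_rv_re_r+\sum_rv_rN(c^r-c)\le V(c)+\beta pD_0\le\beta N(c).$$
By convexity, the second sum is at least $N(\hat c-c)$. By the definition of $\hat\theta$, the last term of (4) is the same for $\hat w-w$ as for $w$. Adding it to both sides and using $\beta\ge1$ proves the lemma. ∎

**Proof of Theorem 1.** A round consists of $K$ gradient steps on $F$ from $\mathbf x_{r-1}$, and these steps do not increase $F$. Summing (3) over them verifies the hypothesis of Lemma 2 with $e_r=2\nu(F(c^r)-F(c))$. Convexity of $F$ then gives (2).

Since $\|\hat w-w\|_\pi^2\ge\frac12\|\hat w\|_\pi^2-\|w\|_\pi^2$, it follows that
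$$F(\hat c)+\frac{\|\hat w\|_\pi^2}{4\nu}\le F(c)+\frac{(1+\beta)\|w\|_\pi^2}{2\nu}.\tag{5}$$
For $\frac12\le\nu\le2$, the left side is at least $\Phi(\hat w)/(2\nu)$, and the right side is at most $(1+\beta)\Phi(w)/\nu$. ∎

**Proof of Proposition 1.** Gradient descent need not find the nearest minimizer (see, e.g., Dauber et al., 2020). We make it overshoot by a factor approaching 2.

Identify $\mathbb R^2$ with $\mathbb C$, fix $n\ge3$, and define
$$H_j=\{z:\operatorname{Im}\big((1-z)e^{-\mathrm i\pi j/n}\big)\ge0\},\qquad z_j=1-\cos^j(\pi/n)\,e^{\mathrm i\pi j/n}.$$
Then $z_0=0$, the projection of $z_{j-1}$ onto $H_j$ is $z_j$, and $z_j\in H_l$ for $1\le l\le j\le n$. Give every client the loss
$$f(z)=\sum_{j=1}^n\frac{\lambda_j}2\operatorname{dist}(z,H_j)^2,\qquad \lambda_j=\Lambda^{2(n-j+1)}.$$
Both $1$ and $z_n=1+\cos^n(\pi/n)$ are zeros of $f$.

The gradient flow from 0 stays within distance 1 of the minimizer 1. Put $t_0=0$ and $t_j=\Lambda/\lambda_j$. We claim that at time $t_j$ the flow is within $o(1)$ of $z_j$, as $\Lambda\to\infty$.

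To see this, consider the flow of the first $j$ terms alone, started at $z_{j-1}$. It follows the segment toward $z_j$ at exponential rate $\lambda_j$, and $\lambda_j(t_j-t_{j-1})\to\infty$. Along the true flow, the remaining terms have gradient norm at most $n\lambda_{j+1}$. Convex gradient flows are nonexpansive, so during $[t_{j-1},t_j]$ these terms add an error of at most $n\lambda_{j+1}t_j=n/\Lambda$. The claim follows by induction.

Since $t_n\to0$ and $z_n$ is a minimizer, the flow is also within $o(1)$ of $z_n$ at time $\nu\tau^2$. For fixed $\Lambda$, gradient descent with $\gamma=\nu\tau^2/K$ converges to this flow as $K\to\infty$. Later rounds do not increase the distance to $z_n$. Thus all the $\hat c_i$ can be made arbitrarily close to $z_n$.

By (4), $\Phi(\hat w)\ge pM(|z_n|^2-o(1))/(2\tau^2)$. Taking $c_i=1$ and $\theta=1-p$ gives $\min\Phi\le pM/(2\tau^2)$. Finally, $z_n\to2$ as $n\to\infty$. ∎

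## Appendix B: Proofs for Section 4

### B.1 Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Let $P=\nabla^2\Phi$ and $C=\operatorname{Cov}(y)$. The posterior is $N(w_*,P^{-1})$, where $w_*$ minimizes $\Phi$, and $\min\Phi=\frac12y^\top C^{-1}y$.

Write $\hat w=w_*+Dy$ and $N=P^{1/2}DC^{1/2}$. Since $w_*-w$ is independent of $y$, the error matrix is
$$P^{-1}+DCD^\top=P^{-1/2}(I+NN^\top)P^{-1/2}.$$
On the other hand, with $\xi=C^{-1/2}y$,
$$\Phi(\hat w)/\min\Phi=1+|N\xi|^2/|\xi|^2 .$$
Both quantities in the lemma therefore equal $1+\|N\|^2$. ∎

**Lemma 3.** *Let $g(x)=\frac12|e-Zx|^2$ and $t>0$. Let $\rho$ be a polynomial with $\rho(0)=1$. Suppose $x$ lies in the range of $Z^\top$ and $e-Zx=\rho(tZZ^\top)e$. With $\delta(s)=1-(1+s)\rho(s)$,*
$$g(x)+\frac{|x|^2}{2t}\le\Big(1+\sup_{0<s\le t\|Z\|^2}\frac{\delta(s)^2}s\Big)\min_u\Big[g(u)+\frac{|u|^2}{2t}\Big].$$
*In particular, $n$ gradient steps from 0 of size $t/n\le\|Z\|^{-2}$ achieve the factor $A_n$.*

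*Proof.* Diagonalize $tZZ^\top$. A coordinate $e_j$ with eigenvalue $s>0$ contributes $e_j^2/(2(1+s))$ to the minimum. Its contribution to the left side is
$$\frac{e_j^2}2\Big(\rho(s)^2+\frac{(1-\rho(s))^2}s\Big)=\frac{e_j^2}{2(1+s)}\Big(1+\frac{\delta(s)^2}s\Big).$$
A coordinate with eigenvalue 0 contributes $e_j^2/2$ to both. Gradient descent corresponds to $\rho(s)=(1-s/n)^n$. ∎

**Proof of Theorem 2.** Let $r_i(x)=y_i-X_ix$. Let $q(\lambda)=(1-(1-\gamma\lambda)^K)/(\tau^2\lambda)$, with $q(0)=1$. Define
$$m(x)=\frac12\sum_ir_i^\top(I+\tau^2X_iX_i^\top)^{-1}r_i,\qquad \tilde f(x)=\frac12\sum_ir_i^\top q(X_iX_i^\top)\,r_i .$$
Then $\min_c\Phi(x,c)=m(x)+|x|^2/(2\omega^2)$. With $s=\tau^2\lambda\le K$, we have $(1+s)q(\lambda)=1+\delta_K(s)/s$. Hence
$$m\le\tilde f\le U_Km .$$
Applying Lemma 3 to each client's displacement from $x_T$ gives
$$\Phi(x_T,c^{T+1})\le A_K\Big[\tilde f(x_T)+\frac{|x_T|^2}{2\omega^2}\Big].\tag{6}$$

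Unrolling the local steps shows that
$$x_r=x_{r-1}-\frac{\tau^2}M\nabla\tilde f(x_{r-1}),$$
which is the surrogate identity of Charles and Konečný (2021). Moreover, $\nabla^2\tilde f\preceq(M/\tau^2)I$. Lemma 3 thus applies to the server with $t=T\tau^2/M=\omega^2T/S$, and gives the factor $A_T$.

Replacing $t$ by $\omega^2$ on both sides of that inequality costs a total factor of $\max\{S/T,T/S\}$. Finally,
$$\min_x\Big[\tilde f(x)+\frac{|x|^2}{2\omega^2}\Big]\le U_K\min\Phi .\tag{7}$$
Combine these bounds and apply Lemma 1. ∎

### B.2 Proof of Theorem 3

Let $X$ be the block-diagonal design. Let $P$ be the matrix of the quadratic form $\|w\|_\pi^2+|Xc|^2$, and let $W$ be the $\theta$-block of $P^{-1}$. Then
$$\theta^\top W^{-1}\theta=\min_c\big(\|(\theta,c)\|_\pi^2+|Xc|^2\big).\tag{8}$$

*The Bayes error.* Under the posterior, integration by parts gives $\mathbb E[(w-\mathbb Ew)\nabla\Phi^\top]=I$ and $\mathbb E[\nabla\Phi\nabla\Phi^\top]=\mathbb E\nabla^2\Phi\preceq bP$. By the matrix Cauchy–Schwarz inequality, $\operatorname{Cov}(w\mid y)\succeq P^{-1}/b$. Hence $\operatorname{Cov}(\theta\mid y)\succeq W/b$.

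*A Lipschitz bound.* Differentiate the whole algorithm with respect to $(w,z)$ in a fixed direction. Until (9), the symbols $w,z,y=Xc+z$ and all iterates denote directional derivatives. Normalize the direction so that $\|w\|_\pi^2+|z|^2=1$.

Each differentiated local step is a gradient step on an $L$-smooth quadratic
$$u\mapsto\tfrac12(y-Xu)^\top D(y-Xu),\qquad I\preceq D\preceq bI,$$
where $D$ may change from step to step.

Among the $K$ iterates produced in round $r$, let $\tilde c^r$ minimize $|y-X\tilde c^r|$, and call this minimum $R_r$. Summing (3) with comparator $c$ verifies the hypothesis of Lemma 2 with $e_r=R_r^2-b|z|^2$. Put $R^2=\sum_rv_rR_r^2$. Since $\beta\le2$,
$$R^2+\|\hat w-w\|_\pi^2\le2b .$$

Next sum (3) over the steps after $\tilde c^r$, with comparator $\tilde c^r$. This gives $|c^r-\tilde c^r|^2\le\tau^2bR_r^2$. Hence $\tilde c=\sum_rv_r\tilde c^r$ satisfies
$$|\tilde c-\hat c|\le\tau\sqrt b\,R,\qquad |X(\tilde c-c)|\le R+1 .$$
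Using $\tilde c-c$ as a candidate in (8), we obtain
$$|W^{-1/2}(\hat\theta-\theta)|\le\|\hat w-w\|_\pi+(1+\sqrt b)R+1\le\sqrt{5b}\sqrt{2b}+1\le\sqrt{18}\,b.\tag{9}$$

*The variance.* Return to the original variables. The law of $(w,z)$ is 1-strongly log-concave for the norm $(\|w\|_\pi^2+|z|^2)^{1/2}$. Under such a law, a $\Lambda$-Lipschitz function has variance at most $\Lambda^2$ (Brascamp and Lieb, 1976). Applying this and (9) to each linear functional gives $\operatorname{Cov}(\hat\theta-\theta)\preceq18b^2W$.

Since $\ell$ is even and $x_0=0$, the error is an odd function of $(w,z)$, so it has mean zero. Comparison with $W/b$ finishes the proof. ∎

### B.3 Proof of Theorem 4

Whiten the prior. The true parameter becomes $u_*\sim N(0,I)$, the prior norm becomes Euclidean, and the logits become $Zu$ with $ZZ^\top=\Gamma$. Regard $F$ and the probability vector $\mathbf p$ as functions of $u$. Then $\nabla^2F\preceq Z^\top Z/4$.

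*Upper bound.* Take $v=Z^\top Z(I+Z^\top Z)^{-1}u_*$, so that
$$\mathbb E\big[|Z(v-u_*)|^2+|v|^2\big]=d_{\rm eff}.$$
The gradient $\nabla F(u_*)$ has conditional mean zero, so $\mathbb E[F(v)-F(u_*)\mid u_*]\le|Z(v-u_*)|^2/8$. Inequality (5), with $\nu=1$ and $\beta\le2$, now gives
$$\mathbb E\Big[F(\hat u)-F(u_*)+\tfrac14|\hat u|^2\Big]\le\tfrac32d_{\rm eff}.\tag{10}$$

We convert this into a risk bound by the information inequality of Zhang (2006), with Gaussian smoothing as in Kakade and Ng (2004). Define
$$H(u)=-2\log\mathbb E\big[e^{(F(u_*)-F(u))/2}\mid u_*\big].$$
For $s,t\in(0,1)$,
$$-2\log\big(\sqrt{st}+\sqrt{(1-s)(1-t)}\big)\ge(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2\ge(s-t)^2 .$$
Thus $H(u)\ge|\mathbf p(u)-\mathbf p(u_*)|^2$.

For fixed $u$, the variable $e^{(H(u)+F(u_*)-F(u))/2}$ has conditional mean 1. The Donsker–Varadhan formula and Jensen's inequality therefore give, for any data-dependent distribution $\eta$,
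$$\mathbb E\,\mathbb E_\eta H\le\mathbb E\big[\mathbb E_\eta F-F(u_*)+2\operatorname{KL}(\eta\,\|\,N(0,4I))\big].$$
Choose $\eta=N(\hat u,4(I+Z^\top Z)^{-1})$. Then
$$\mathbb E_\eta F\le F(\hat u)+\tfrac12d_{\rm eff},\qquad 2\operatorname{KL}=\tfrac14|\hat u|^2-d_{\rm eff}+\log\det(I+\Gamma).$$
By (10), $\mathbb E\,\mathbb E_\eta H\le d_{\rm eff}+\log\det(I+\Gamma)$.

Since $\sigma'\le\frac14$, we also have $\mathbb E_\eta|\mathbf p(u)-\mathbf p(\hat u)|^2\le d_{\rm eff}/4$. The risk is therefore at most $\frac52d_{\rm eff}+2\log\det(I+\Gamma)$. The stated bound follows from
$$\log(1+\lambda)\le\frac\lambda{1+\lambda}\big(1+\log(1+\lambda)\big).$$

*Lower bound.* We use the van Trees argument (Gill and Levit, 1995). The score of the joint density with respect to $u_*$ is $\Psi=-u_*+Z^\top(y-\mathbf p(u_*))$. Let $D$ be diagonal with $D_{jj}=\mathbb E\,\sigma'((Zu_*)_j)$. Then
$$\tfrac14\ge D_{jj}\ge\sigma'(1)\Pr\big(|N(0,1)|\le1/B\big)\ge\frac1{8B}.$$
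Integration by parts gives, for every estimator $\hat{\mathbf p}$ of finite risk,
$$\mathbb E\big[(\hat{\mathbf p}-\mathbf p(u_*))\Psi^\top\big]=DZ,\qquad \mathbb E\,\Psi\Psi^\top=I+Z^\top DZ\preceq I+Z^\top Z .$$
By Cauchy–Schwarz, the error matrix dominates $D\Gamma(I+\Gamma)^{-1}D$. Its trace is at least $d_{\rm eff}/(64B^2)$. ∎

### B.4 Proof of Theorem 5

*Upper bound.* Suppose client $i$ returns the minimizer of $f_i(c)+|c-x|^2/(2\tau^2)$. The average reply is $x-\frac{\tau^2}M\nabla m(x)$, with $m$ as in Appendix B.1. Write $m(x)=\frac12|e-Zx|^2$, where $\omega^2\|Z\|^2\le S$.

In $T$ rounds the server can compute $(Z^\top Z)^kZ^\top e$ for all $k<T$. It can therefore realize, in Lemma 3 with $t=\omega^2$, any polynomial $\rho$ of degree at most $T$ with $\rho(0)=1$.

We use odd Chebyshev polynomials, as in Nemirovsky (1992). Let $C_{2T+1}$ be the Chebyshev polynomial of the first kind, and put
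$$\psi(s)=\sqrt s\;C_{2T+1}\big(\sqrt{s/S}\big).$$
This is a real polynomial of degree $T+1$. It satisfies $\psi(0)=0$, $\psi(s)^2\le s$ on $[0,S]$, and $|\psi(-1)|=\sinh((2T+1)a)$.

Take $\delta=\psi/\psi(-1)$. Then $\rho=(1-\delta)/(1+s)$ is a polynomial of degree $T$ with $\rho(0)=1$. Lemma 3 gives the factor
$$1+\sinh^{-2}((2T+1)a)=\coth^2((2T+1)a).$$
A final local proximal step minimizes $\Phi(x,\cdot)$ exactly, so Lemma 1 proves the upper bound. For FedAvg clients, use $\tilde f$ in place of $m$ and apply (6) and (7).

*Lower bound.* Let $e_1,\dots,e_{T+1}$ be the standard basis of $\mathbb R^{T+1}$, and define
$$b_l=(e_l-e_{l+1})/\sqrt2\quad(1\le l\le T),\qquad b_{T+1}=e_{T+1}.$$
Vectors whose indices have the same parity are orthonormal.

Let $d=n(T+1)$, and view vectors as $T+1$ blocks in $\mathbb R^n$. Half the clients observe
$$y_{i,l}=\sqrt\Lambda\,(b_l^\top\otimes I_n)c_i+z_{i,l}$$
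for all odd $l$. The other half observe this for all even $l$. Then $G_i=\Lambda\Pi_i$, where $\Pi_i$ is an orthogonal projection that combines only adjacent blocks.

Let $Y_k\subseteq\mathbb R^n$ be the span of the $y_{i,l}$ with $l\le k$. We claim that block $j$ of every vector broadcast by round $r$ lies in $Y_{j+r-1}$. In round 1, client $i$ can produce only multiples of $X_i^\top y_i$, so the claim holds. In a later round, it can produce only combinations of that vector, earlier broadcasts $v$, and the vectors $\Pi_iv$. This raises the index by at most one, which proves the claim.

The first block of $\hat\theta$ therefore lies in $Y_T$. This space has dimension at most $MT$ and is determined by the observations with $l\le T$. Given those observations, the first block of $\theta$ is Gaussian with covariance $V_0I_n$ for a scalar $V_0$. Projecting onto $Y_T^\perp$ shows that the mean squared error on this block is at least $(n-MT)V_0$.

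Given all observations, the covariance of the first block is $V_1I_n$ for a scalar $V_1$. Hence
$$\mathcal E(\hat\theta)\ge(1-MT/n)\,V_0/V_1 .$$

Let $n,\Lambda\to\infty$. Each measurement of $\theta$ is made by $M/2$ clients, with independent noise of limiting variance $\tau^2$. So $V_k\to\omega^2(J_k^{-1})_{11}$, where
$$J_k=I+\frac S2\sum_{l=1}^{T+k}b_lb_l^\top\qquad(k=0,1).$$

It remains to compute these two entries. For $0\le j\le T+2$, let $u_j=\cosh((2T+3-2j)a)$ if $k=0$, and $u_j=\sinh((2T+3-2j)a)$ if $k=1$. Since $\cosh2a=1+2/S$, both sequences satisfy
$$u_j+\tfrac S4(2u_j-u_{j-1}-u_{j+1})=0,\qquad u_{T+2}=(-1)^ku_{T+1}.$$
Thus $u=(u_1,\dots,u_{T+1})$ satisfies $J_ku=\frac S4(u_0-u_1)e_1$. It follows that
$$(J_0^{-1})_{11}=\frac{2\cosh((2T+1)a)}{S\sinh a\,\sinh((2T+2)a)},\qquad (J_1^{-1})_{11}=\frac{2\sinh((2T+1)a)}{S\sinh a\,\cosh((2T+2)a)}.$$
Their ratio is the claimed lower bound. ∎

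## Appendix C: Proofs for Section 5

**Proof of Proposition 2.** Give half the clients each of the positive definite Hessians
$$G_\pm=\Lambda\begin{pmatrix}2\epsilon^2&\pm\epsilon\\ \pm\epsilon&1\end{pmatrix}.$$
The pooled gradient depends on the responses only through $g=\sum_iX_i^\top y_i$. Given $\theta$, this vector is Gaussian with mean $M\Lambda(2\epsilon^2\theta_1,\theta_2)$ and covariance $\sum_i(\tau^2G_i^2+G_i)$.

That covariance is diagonal, and its first entry is at least $M\tau^2\Lambda^2\epsilon^2$. Hence
$$\operatorname{Var}(\theta_1\mid g)\ge\frac{\omega^2}{1+4\epsilon^2S}.$$
As $\Lambda\to\infty$, the full data determine every $c_i$, so $\operatorname{Var}(\theta_1\mid y)\to\omega^2/(1+S)$. Now let $\epsilon\to0$. ∎

**Proof of Proposition 3.** Set all filters to zero at $\lambda=0$. Let $H=\sum_ih(G_i)$ and $H_*=\sum_ih_*(G_i)$. Then
$$x_h-\theta=H^{-1}\sum_i\big[h(G_i)(c_i-\theta)+Q(G_i)X_i^\top z_i\big].$$
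This has mean zero and covariance $\tau^2H^{-1}\big[\sum_i(h^2/h_*)(G_i)\big]H^{-1}$.

Let $l$ and $u$ be the minimum and maximum of $h/h_*$ on $[\mu,L]$. From $(uh_*-h)(h-lh_*)\ge0$, we get $h^2/h_*\le(l+u)h-lu\,h_*$. The covariance is therefore at most
$$\tau^2\big[(l+u)H^{-1}-lu\,H^{-1}H_*H^{-1}\big]\preceq\frac{(l+u)^2}{4lu}\,\tau^2H_*^{-1}.$$
The last step expands $EH_*E\succeq0$ for $E=H^{-1}-\frac{l+u}{2lu}H_*^{-1}$.

For tightness, take $d=1$. The inefficiency is then $\mathbb E[k^2]/(\mathbb Ek)^2$, where $k=(h/h_*)(G_i)$ and $i$ is drawn with probability proportional to $h_*(G_i)$. With two client types and large $M$, the law of $k$ can approach the one with mass $u/(l+u)$ at $l$ and the remaining mass at $u$. That law gives $(l+u)^2/(4lu)$. ∎

**The entries of the table.** For FedAvg, $h/h_*=1+\delta_K(s)/s\in[1,U_K]$ with $s=\tau^2\lambda$.

For MAML, the filter is given by Theorem 2 of Charles and Konečný (2021), so $h/h_*$ is proportional to $k(\lambda)=(1+\tau^2\lambda)(1-\gamma\lambda)^{2K}$. Let $\bar\lambda=(\mu+L)/2$. The second factor of $k$ is log-concave, so
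$$\chi^2\ge\frac{k(\bar\lambda)^2}{k(\mu)k(L)}\ge\frac{(1+\tau^2\bar\lambda)^2}{(1+\tau^2\mu)(1+\tau^2L)}\ge\frac{\chi_0}4 .$$
In the remaining rows, $h/h_*$ is monotone, and $\chi$ is read off at the endpoints.
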